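\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
A short proof of data-driven sum of squares stabilization for polynomial systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Guo, De Persis and Tesi on stabilizing polynomial systems from noise-free data. The systems have a constant input matrix and are linear in a vector of monomials that vanishes only at the origin. Given a solution of their sum of squares program, we bound each state coordinate by one explicit inequality. This inequality yields stability and, when the margin in the program is positive away from the origin, global asymptotic stability. No representation lemma or Lyapunov stability theorem is invoked.
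\end{abstract}

\section{Introduction}
Polynomial models are attractive in nonlinear control because inequalities between polynomials can be certified by sum of squares (SOS) programming. When the coefficients of the model are unknown, the certificate can be written in terms of measurements, and a controller can be computed without identifying the plant. Since such certificates are the starting point of many further designs, it is useful to know how little is needed to justify them.

The approach has two sources. Prajna, Papachristodoulou and Wu \cite{Prajna2004} designed controllers for known polynomial systems by treating a vector of monomials like the state of a linear system. De Persis and Tesi \cite{DePersis2020} expressed linear closed loops through data matrices. Guo, De Persis and Tesi combined these ideas in \cite[Theorem 1]{Guo2020}, which is the result considered here. Noisy data were then treated in \cite{Guo2022,Bisoffi2022}, and the conservatism of the method was examined and reduced in \cite{Huang2025a,Huang2025b}. A survey is given in \cite{Martin2023}.

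The proof in \cite{Guo2020} first establishes a lemma that represents the closed-loop matrix through a right inverse of the data. It then differentiates a Lyapunov function and appeals to the theorems of Lyapunov and of Barbashin and Krasovskii. The latter requires radial unboundedness, which is asserted without proof. The shortest earlier argument that we know is obtained by deleting the noise terms from \cite[Eq.~(6) and Theorem 1]{Guo2022}. It replaces the lemma by a direct substitution. It still relies on both stability theorems, and it secures radial unboundedness by assuming that the monomial vector contains the state.

In this work, we prove \cite[Theorem 1]{Guo2020} in its original setting: exact data, a constant input matrix, a monomial vector that vanishes only at the origin, and a feasible SOS program. We keep the Lyapunov function of \cite{Prajna2004,Guo2020} and the substitution of \cite{Guo2022}. The simplification comes from observing that the monomial vector contains a pure power of every coordinate, so that the decay of the Lyapunov function is itself a bound on the state. As a result, (i) one scalar inequality takes the place of the two stability theorems and of radial unboundedness; (ii) no right inverse or closed-loop matrix is formed; (iii) the only result used without proof is the existence and continuation of solutions of differential equations.

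Section~\ref{sec_pre} fixes the definitions. Section~\ref{sec_main} contains the theorem, its proof, and a discussion that compares the proof with earlier ones and examines the scope of the hypotheses. An example with exact data is worked out in Section~\ref{sec_example}, and Section~\ref{sec_conclusion} concludes the paper.

\emph{Notations.} We write
\begin{itemize}
  \item[--] $|w|$: the Euclidean norm of a vector $w$;
  \item[--] $e_i$: the $i$th standard basis vector of $\R^n$;
  \item[--] $I_N$: the identity matrix of size $N$;
  \item[--] $M\succ0$ ($M\succeq0$): $M$ is symmetric and positive definite (semi-definite).
\end{itemize}

\section{Preliminaries}\label{sec_pre}
This section recalls the notions that appear in the statement of the theorem.

\subsection{SOS matrix polynomials}
A \emph{monomial} is a function $a\,x_1^{q_1}\cdots x_n^{q_n}$ with $a\in\R$ and nonnegative integer exponents. A \emph{matrix polynomial} is a matrix whose entries are finite sums of monomials.

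\smallskip

\begin{definition}
(\emph{SOS matrix polynomial}) A square matrix polynomial $M$, possibly scalar, is SOS if $M=\sum_k M_k^\top M_k$ for finitely many matrix polynomials $M_k$.
\end{definition}

\smallskip

In that case $w^\top M(x)w=\sum_k|M_k(x)w|^2\ge0$ for all $x$ and $w$. No other property of SOS polynomials is needed.

\subsection{Solutions and stability}
Let $\dot x=f(x)$ with $f$ polynomial and $f(0)=0$. Each initial state determines a unique maximal solution, and a solution that is bounded in forward time exists for all $t\ge0$ \cite[Theorems 3.1 and 3.3]{Khalil2002}.

\smallskip

\begin{definition}
(\emph{Stability}) The origin is \emph{stable} if for every $\eta>0$ there is $\delta>0$ such that $|x(0)|<\delta$ implies $|x(t)|<\eta$ for all $t\ge0$. It is \emph{globally asymptotically stable} if, in addition, every solution tends to $0$ as $t\to\infty$.
\end{definition}

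\section{Data-Driven Stabilization from a Single Estimate}\label{sec_main}
We first describe the setting of \cite{Guo2020}, and then state and prove the theorem.

\subsection{System and data}
The plant is
\begin{align}\label{plant}
  \dot x=AZ(x)+Bu,
\end{align}
with state $x\in\R^n$ and input $u\in\R^m$. The constant matrices $A\in\R^{n\times N}$ and $B\in\R^{n\times m}$ are unknown. The vector $Z(x)$ consists of $N$ known monomials, and $J(x):=\partial Z/\partial x$ denotes its $N\times n$ Jacobian.

\medskip

\begin{assumption}\label{ass_Z}
  The origin is the only zero of $Z$: $Z(0)=0$, and $Z(x)\ne0$ for $x\neq0$.
\end{assumption}

\medskip

A trajectory of \eqref{plant} is sampled at times $t_0,\dots,t_{T-1}$, and the samples are stored as
\begin{align*}
  U_{0,1,T}&:=\begin{bmatrix}u(t_0)&\cdots&u(t_{T-1})\end{bmatrix},\\
  \mathcal Z_{0,T}&:=\begin{bmatrix}Z(x(t_0))&\cdots&Z(x(t_{T-1}))\end{bmatrix},\\
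  X_{1,T}&:=\begin{bmatrix}\dot x(t_0)&\cdots&\dot x(t_{T-1})\end{bmatrix}.
\end{align*}
Writing \eqref{plant} at each sampling time gives
\begin{align}\label{data}
  X_{1,T}=A\mathcal Z_{0,T}+BU_{0,1,T}.
\end{align}

\subsection{Stabilization using SOS}

\begin{theorem}\label{thm}
(\emph{Data-driven stabilization} \cite[Theorem 1]{Guo2020})
Let Assumption~\ref{ass_Z} hold. Suppose that a $T\times N$ matrix polynomial $Y(x)$ and an SOS polynomial $\epsilon(x)$ are such that
\begin{itemize}
  \item[(i)] $\mathcal Z_{0,T}Y(x)$ equals a constant matrix $P\succ0$, and
  \item[(ii)] the following matrix polynomial is SOS:
  \begin{align*}
    Q(x):={}&-J(x)X_{1,T}Y(x)\\
    &-\big(J(x)X_{1,T}Y(x)\big)^\top-\epsilon(x)I_N .
  \end{align*}
\end{itemize}
Then the origin of \eqref{plant} under the feedback
\begin{align}\label{controller}
  u=U_{0,1,T}Y(x)P^{-1}Z(x)
\end{align}
is stable. If also $\epsilon(x)>0$ whenever $x\ne0$, the origin is globally asymptotically stable.
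\end{theorem}

\medskip

\begin{proof}
Put $v:=P^{-1}Z(x)$ and $V(x):=v^\top Pv$, and let $\beta$ be the largest eigenvalue of $P$. Then $V\le\beta|v|^2$ and $|Z|^2=v^\top P^2v\le\beta V$.

By (i) and \eqref{controller}, $Z=\mathcal Z_{0,T}Yv$ and $u=U_{0,1,T}Yv$, so \eqref{data} gives $\dot x=X_{1,T}Yv$. Since $P\dot v=J\dot x$, (ii) yields
\begin{align}\label{decay}
  \dot V=2v^\top JX_{1,T}Yv=-v^\top Qv-\epsilon|v|^2\le-\frac{\epsilon}{\beta}V .
\end{align}

A monomial that involves a variable other than $x_i$ vanishes at $e_i$. As $Z(e_i)\ne0=Z(0)$, some entry of $Z$ is therefore $a_ix_i^{d_i}$ with $a_i\ne0$ and $d_i\ge1$. Its square is at most $\beta V$. Integrating \eqref{decay}, we obtain for $i=1,\dots,n$
\begin{align}\label{estimate}
  a_i^2\,x_i(t)^{2d_i}\le\beta V(x(0))\,e^{-\frac1\beta\int_0^t\epsilon(x(s))\,ds}
\end{align}
as long as the solution exists.

The exponential is at most $1$. Hence every solution is bounded and exists for all $t\ge0$, and the origin is stable because $V(x(0))\to0$ as $x(0)\to0$.

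Now let $\epsilon>0$ away from the origin, and suppose that a solution does not tend to $0$. By stability it never enters some ball around $0$. Being bounded, it stays in a compact set on which $\epsilon$ has a positive minimum. Then \eqref{estimate} gives $x(t)\to0$, a contradiction.
\end{proof}

\medskip

\begin{remark}
(\emph{Relation to the original statement}) In \cite{Guo2020} the matrix $\mathcal Z_{0,T}$ is also assumed to have full row rank. The proof above does not use this assumption, and (i) implies it anyway, as noted in \cite[Remark 2]{Guo2022}. By (i), the feedback \eqref{controller} is the same as the feedback $u=U_{0,1,T}Y(x)(\mathcal Z_{0,T}Y(x))^{-1}Z(x)$ of \cite{Guo2020}.
\end{remark}

\subsection{Discussion}
\begin{enumerate}
\item \emph{Comparison with earlier proofs}: The arguments of \cite{Guo2020,Guo2022} construct the closed-loop matrix, express $\dot V$ through it, and stop once the sign of $\dot V$ is known. The passage from that sign to the behaviour of solutions is left to \cite[Theorems 4.1 and 4.2]{Khalil2002}, whose proofs construct invariant sublevel sets and need radial unboundedness to make them all compact. Here \eqref{estimate} bounds the state directly, so neither theorem and no sublevel set is needed. The bound is also explicit: its constants are read from $P$ and $Z$.

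The saving lies in this second half of the argument. A reader who takes the two stability theorems for granted can stop at the inequality $a_i^2x_i^{2d_i}\le\beta V$, which shows that $V$ is positive definite and radially unbounded. For that reader the proof is a condensed form of the one in \cite{Guo2022}, without the assumption that $Z$ contains the state.
\medskip

\item \emph{Origin of the ingredients}: Besides the function $V$ \cite{Prajna2004,Guo2020} and the substitution \cite[Eq.~(6)]{Guo2022}, we have borrowed two classical ideas. Integrating \eqref{decay} amounts to Wa\.zewski's inequality \cite{Wazewski1948} for the linear time-varying equation $P\dot v=JX_{1,T}Yv$. The final contradiction is the usual compactness step of Lyapunov's method; see \cite[Theorem 4.1]{Khalil2002} and \cite[Lemma 1]{Huang2025b}. Radial unboundedness of $V$ for monomial $Z$ is a known fact, stated for instance in \cite[Section II-A]{Huang2025b}.
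\medskip

\item \emph{Scope of the strict condition}: Huang, Camlibel, Carloni and van Waarde \cite[Section 3]{Huang2025a} observed that a positive $\epsilon$ forces $J$ to have full row rank. Together with the pure powers found above, their observation determines $Z$. We record this consequence next. It plays no part in the proof of Theorem~\ref{thm}.
\end{enumerate}

\medskip

\begin{proposition}\label{prop}
(\emph{Monomials allowed by a positive $\epsilon$})
Let the hypotheses of Theorem~\ref{thm} hold with $\epsilon$ not identically zero. Then $N=n$, and the entries of $Z$ are $a_1x_1^{d_1},\dots,a_nx_n^{d_n}$ in some order. If moreover $n\ge2$ and $\epsilon(x)>0$ for all $x\ne0$, then every $d_i$ equals $1$, so that \eqref{plant} is linear.
\end{proposition}

\medskip

\begin{proof}
Take $x$ with $\epsilon(x)>0$. If $J(x)^\top w=0$, then $0\le w^\top Q(x)w=-\epsilon(x)|w|^2$, so $w=0$. The $N$ rows of $J(x)$ are thus independent, and $N\le n$. The $n$ pure powers are different entries of $Z$, so they are all of its entries. Under the additional hypotheses, the rows of $J(e_j)$ are independent for every $j$. If $d_i\ge2$, the row belonging to $a_ix_i^{d_i}$ vanishes at $e_j$ for $j\ne i$, which is impossible.
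\end{proof}

\medskip

The second assertion of Theorem~\ref{thm} therefore concerns only plants that are linear or scalar. The first assertion also applies to nonlinear plants of higher dimension, as the next section shows.

\section{Example}\label{sec_example}
We take the plant of \cite[Section IV]{Guo2020},
\begin{align*}
  \dot x_1=x_2,\qquad \dot x_2=x_1^2+u,\qquad
  Z(x)=\begin{bmatrix}x_2\\x_1^2\end{bmatrix},
\end{align*}
with data for which every step can be checked by hand. The input $u(t)=2-(t-1)^4$ and the initial state $x(0)=[1~~{-2}]^\top$ produce $x_1(t)=(t-1)^2$ and $x_2(t)=2(t-1)$. Sampling at $t=0,1,2$ gives $U_{0,1,T}=[1~~2~~1]$ and
\begin{align*}
  \mathcal Z_{0,T}=\begin{bmatrix}-2&0&2\\1&0&1\end{bmatrix},\quad
  X_{1,T}=\begin{bmatrix}-2&0&2\\2&2&2\end{bmatrix}.
\end{align*}
Choose $\epsilon=0$ and
\begin{align*}
  Y(x)=\begin{bmatrix}-1&2\\-1&-4-4x_1\\1&2\end{bmatrix}.
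\end{align*}
Then $P=4I_2$ and
\begin{align*}
  J(x)X_{1,T}Y(x)=\begin{bmatrix}-2&-8x_1\\8x_1&0\end{bmatrix},\quad
  Q=\begin{bmatrix}4&0\\0&0\end{bmatrix},
\end{align*}
so (i) and (ii) hold. By Theorem~\ref{thm}, the feedback
\begin{align*}
  u=-\tfrac12x_2-x_1^2-2x_1^3
\end{align*}
makes the origin stable. The estimate \eqref{estimate} states that neither $x_1(t)^4$ nor $x_2(t)^2$ ever exceeds $x_1(0)^4+x_2(0)^2$.

For this $Z$, no $\epsilon$ that is positive away from the origin is feasible. This was pointed out in \cite[Section 3]{Huang2025a} and also follows from Proposition~\ref{prop}. Convergence thus needs a separate argument, and the invariance principle \cite[Corollary 4.2]{Khalil2002} provides one. It states that the origin is globally asymptotically stable if $V$ is continuously differentiable, positive definite and radially unbounded, $\dot V\le0$, and only the zero solution remains in $\{\dot V=0\}$. Here $V=(x_1^4+x_2^2)/4$ and $\dot V=-x_2^2/4$. Since $\dot x_2=-\tfrac12x_2-2x_1^3$, a solution with $x_2\equiv0$ has $x_1\equiv0$, so the principle applies.

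\section{Conclusions and Future Work}\label{sec_conclusion}
Both assertions of the stabilization theorem of \cite{Guo2020} follow from the single estimate \eqref{estimate}. The SOS condition supplies its right-hand side, and the pure powers in the monomial vector supply its left-hand side. The same pure powers show that the strict version of the condition is feasible only for linear or scalar plants. A natural next step is to find convex, data-dependent conditions that certify convergence when $Q$ is singular and $\epsilon=0$, as in the example.

\end{document}
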